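\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Id}{\mathbf{I}_3}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sk}[1]{[#1]_{\times}}

\begin{document}

\title{A Short Proof of Almost Global Exponential Convergence for a UWB-IMU Navigation Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ultra-wideband (UWB) ranging and an Inertial Measurement Unit (IMU) allow a vehicle to navigate without satellite signals. Hashim, Eltoukhy, Vamvoudakis, and Abouheaf proposed an observer for these sensors and stated that its errors converge exponentially from almost any initial condition. This paper gives a short, elementary proof in their setting: constant gyro bias, otherwise exact measurements, three independent reference directions, and bounded angular velocity and acceleration. A volume argument shows that almost every trajectory of the attitude and bias errors tends to a nondegenerate equilibrium. One quadratic inequality then gives both the exponential rate at the correct equilibrium and the fact that the others attract a null set. The proof holds for all positive gains and needs no distinct-eigenvalue hypothesis.
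\end{abstract}

\begin{IEEEkeywords}
Ultra-wideband, inertial navigation, complementary filter, almost global stability, Liouville's formula.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{V}{ehicles} that operate indoors must recover their attitude, position, and velocity without satellite positioning. Hashim et al.\ \cite{source} address this problem with a nonlinear observer on $\mathbb{SE}_2(3)$ driven by UWB and IMU measurements. Their main result \cite[Theorem 1]{source} asserts exponential stability from almost any initial condition in the presence of an unknown gyro bias. Its proof uses a composite Lyapunov function with two cross terms, an imported trace inequality, and seven comparison matrices. It also restricts the attitude gain, and it replaces the factor $1+\Tr\tilde R(t)$, where $\tilde R$ is the attitude error, by its initial value, although a bias error can make this factor decrease.

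The attitude part of the observer is the explicit complementary filter of Mahony, Hamel, and Pflimlin \cite{mahony}. Their Theorem 5.1 assumes that a weighting matrix has distinct eigenvalues and that two signals are asymptotically independent. Jensen \cite{jensen} follows their method: he lists four equilibria, uses one quadratic form to show that three are unstable, and uses another to obtain a rate at the fourth. Lefeber, Greiff, and Robertsson \cite{lefeber} give a brief argument based on a nested Matrosov theorem, assuming bounded angular acceleration. Both \cite{jensen} and \cite{lefeber} retain the eigenvalue hypothesis, which is absent from \cite{source} and fails there when the magnetic field is horizontal. Moreover, neither estimates the measure of the set attracted to the unwanted equilibria. The error system is time-varying, so the usual stable manifold theorem does not supply this step, and the standard route would be a nonautonomous version of it (see \cite{musat} for a recent one in optimization).

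\paragraph*{Contributions} This work proves the theorem of \cite{source}, including the measure-zero claim, for all positive gains. The proof needs no enumeration of equilibria, no global strict Lyapunov function, and no Matrosov or invariant manifold theorem. Two observations make this possible. First, the flow expands volume at every degenerate critical attitude, so these attitudes can be discarded together. Second, the usual local Lyapunov inequality, written for the \emph{difference of two solutions}, settles all the remaining equilibria in one computation.

The tools are not new. The energy function is that of \cite{mahony}, and the inertial-frame error equations and closely related quadratic forms appear in \cite{jensen}. Volume arguments for almost global stability come from Rantzer \cite{rantzer}, and Vasconcelos et al.\ \cite{vasconcelos} combined them with Lyapunov functions for attitude observers. Applying an indefinite form to pairs of solutions is the classical cone argument, as in Smith \cite{smith}. A related argument, showing that at most one initial attitude in each slice is exceptional, is used for a different observer in \cite{bouazza}.

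Section \ref{sec:pre} fixes notation, and Section \ref{sec:model} describes the sensors and the kinematics. Section \ref{sec:obs} recalls the observer and proves the theorem. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

\section{Preliminaries and Notation}\label{sec:pre}

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The rotation group is $\SO$, and $\sk{x}y=x\times y$. For $E\in\SO$ and $x,y,u\in\mathbb R^3$,
\begin{equation}\label{eq:id}
\begin{gathered}
E\sk{x}E^\top=\sk{Ex},\qquad \sk{x\times y}=yx^\top-xy^\top,\\
x\times(u\times y)=(x^\top y\,\Id-yx^\top)u .
\end{gathered}
\end{equation}
Every rotation equals $\exp(\vartheta\sk{u})$ for a unit axis $u$ and an angle $\vartheta\in[0,\pi]$. For a function $f$ on $\SO$, let $D_uf(E)$ be the derivative of $f(\exp(s\sk{u})E)$ at $s=0$. Volume on $\SO\times\mathbb R^3$ is the product of Haar and Lebesgue measure, and a null set is a set of volume zero. Two textbook facts are used.

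\emph{Barbalat's lemma} \cite[Lemma 8.2]{khalil}: if $f(t)$ has a finite limit as $t\to\infty$ and $\dot f$ is uniformly continuous, then $\dot f\to0$.

\emph{Liouville's formula}: consider $\dot E=\sk{u}E$, $\dot\beta=w$ on $\SO\times\mathbb R^3$, where $u$ and $w$ are smooth functions of the state and of a piecewise continuous input, and suppose that solutions exist for all $t\ge0$. The map $\Phi_t$ from the state at time $0$ to the state at time $t$ is a diffeomorphism onto an open set, with Jacobian
\begin{equation}\label{eq:liouville}
J_t=\exp\int_0^t\sum_{j=1}^3\Big(D_{\mathbf e_j}u_j+\frac{\partial w_j}{\partial\beta_j}\Big)\,ds .
\end{equation}
Here $\mathbf e_j$ are the standard basis vectors, and the integral is taken along the solution. The integrand is the divergence, because left translations preserve Haar measure.

\section{Sensors and Navigation Kinematics}\label{sec:model}

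The attitude $R\in\SO$, position $P$, and velocity $V$ obey
\begin{equation}\label{eq:plant}
\dot R=R\sk{\Omega},\qquad \dot P=V,\qquad \dot V=Ra+\vec g,
\end{equation}
where $\Omega$ is the angular velocity, $a$ is the body-frame specific acceleration, and $\vec g$ is gravity.

Let $\rho_i=\|P-h_i\|$ be the range to the anchor $h_i$. The UWB tag measures $d_i=\rho_{i+1}-\rho_i$, with cyclic indices. Squaring $\rho_{i+1}=\rho_i+d_i$ gives
\[
(h_i-h_{i+1})^\top P-d_i\rho_i=\tfrac12\big(d_i^2+\|h_i\|^2-\|h_{i+1}\|^2\big).
\]
Since $\rho_i=\rho_1+\sum_{j<i}d_j$, this is a linear system $A\overline P=B$ for $\overline P=[P^\top,\rho_1]^\top$. The observer uses the first three entries $P_y$ of $(A^\top A)^{-1}A^\top B$. Whenever this expression is defined, $P_y=P$.

The IMU supplies $\Omega_m$, $a_m$, and body-frame measurements $v_i$ of three constant directions $r_i$. In \cite[(11)]{source}, $r_1$ and $r_2$ are the non-collinear vertical and magnetic directions, and $r_3$ is their normalized cross product. These three vectors are linearly independent.

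\begin{assum}\label{as}
The anchors are such that $P_y$ is defined at all times. The vectors $r_1,r_2,r_3$ are linearly independent, $v_i=R^\top r_i$, $a_m=a$, and $\Omega_m=\Omega+b_\Omega$ with $b_\Omega$ constant. The signals $\Omega$ and $a$ are piecewise continuous and bounded.
\end{assum}

This spells out the setting of \cite[Theorem 1]{source}. The measurement identities are used in equations (19) and (23) of that paper, and the bounds enter its proof through the constants $c_\Omega$ and $c_a$. The accelerometer-bias extension sketched after that theorem is not considered here.

Fix weights $s_i>0$, so that $M=\sum_i s_ir_ir_i^\top$ is positive definite. For $E\in\SO$ define
\begin{align*}
U(E)&=\tfrac12\textstyle\sum_i s_i\,r_i^\top(\Id-E)r_i=\tfrac14\|(\Id-E)M^{1/2}\|_F^2,\\
\phi(E)&=\tfrac12\textstyle\sum_i s_i\,r_i\times Er_i,\\
H(E)&=\tfrac12\big(\Tr(EM)\Id-EM\big).
\end{align*}
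From $D_u(Er_i)=u\times Er_i$ and \eqref{eq:id},
\begin{equation}\label{eq:der}
D_uU=u^\top\phi,\qquad D_u\phi=Hu .
\end{equation}

\begin{lem}\label{lem}
Let $\phi(E)=0$. Then $H(E)$ is symmetric, and:
\begin{enumerate}
\item[(a)] $H(E)$ is positive definite if $E=\Id$, and otherwise $u^\top H(E)u<0$ for some $u$;
\item[(b)] if $H(E)$ is singular, then $\Tr H(E)<0$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:id}, $2\sk{\phi}=EM-(EM)^\top$. Hence $EM$ and $H(E)$ are symmetric.

(a) For a unit vector $u$, one has $U(\exp(\vartheta\sk{u}))=c_u(1-\cos\vartheta)$ with $c_u=\frac12\sum_i s_i\|u\times r_i\|^2>0$. Differentiating in $\vartheta$ shows that, at $\exp(\vartheta\sk{u})$,
\begin{equation}\label{eq:axis}
u^\top\phi=c_u\sin\vartheta,\qquad u^\top Hu=c_u\cos\vartheta .
\end{equation}
Taking $\vartheta=0$ gives $H(\Id)>0$. Any other zero of $\phi$ has $\vartheta=\pi$, so its axis satisfies $u^\top Hu=-c_u$.

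(b) Let $\mu_1,\mu_2,\mu_3$ be the real eigenvalues of $EM$. Those of $H(E)$ are $(\mu_i+\mu_j)/2$ for $i<j$. If, say, $\mu_2=-\mu_1$, then $0<\det M=-\mu_1^2\mu_3$, and so $\Tr H(E)=\mu_3<0$.
\end{proof}

\section{Stability of the Navigation Observer}\label{sec:obs}

Let $\hat R,\hat P,\hat V,\hat b_\Omega$ be the estimates, with errors
\[
\tilde R=R\hat R^\top,\ \ \tilde P=P-\hat P,\ \ \tilde V=V-\hat V,\ \ \tilde b_\Omega=b_\Omega-\hat b_\Omega .
\]
Their size is measured by
\[
e_R=\|\Id-\tilde R\|_F+\|\tilde b_\Omega\|,\qquad e_T=e_R+\|\tilde P\|+\|\tilde V\| .
\]

\paragraph*{Nonlinear observer} Put $\sigma=\frac12\sum_i s_i\,v_i\times\hat R^\top r_i$. The correction terms of \cite{source}, displayed there with $s_i=1$, are
\begin{equation}\label{eq:cor}
\begin{cases}
\dot{\hat b}_\Omega=-\gamma_\Omega\sigma,\qquad w_\Omega=-k_\Omega\hat R\sigma,\\
w_V=-k_v(P_y-\hat P)-\sk{w_\Omega}\hat P,\\
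w_a=-k_a(P_y-\hat P)-\sk{w_\Omega}\hat V,
\end{cases}
\end{equation}
and the observer is
\begin{equation}\label{eq:obs}
\begin{cases}
\dot{\hat R}=\hat R\sk{\Omega_m-\hat b_\Omega}-\sk{w_\Omega}\hat R,\\
\dot{\hat P}=\hat V-\sk{w_\Omega}\hat P-w_V,\\
\dot{\hat V}=\hat Ra_m+\vec g-\sk{w_\Omega}\hat V-w_a .
\end{cases}
\end{equation}

\begin{thm}\label{thm}
Consider \eqref{eq:plant}, \eqref{eq:cor}, and \eqref{eq:obs} under Assumption \ref{as}, with any positive gains $k_\Omega,\gamma_\Omega,k_v,k_a$. There are $\lambda>0$ and an open set $\mathcal D\subset\SO\times\mathbb R^3$, containing $(\Id,0)$ and with null complement, such that
\begin{equation}\label{eq:main}
e_T(t)\le C\exp(-\lambda t)\,e_T(0),\qquad t\ge0,
\end{equation}
for all $(\tilde R(0),\tilde b_\Omega(0))\in\mathcal D$ and all $\tilde P(0),\tilde V(0)$. The constant $C$ is uniform on compact subsets of $\mathcal D$. On a fixed neighborhood of $(\Id,0)$, the estimate is also uniform in the starting time.
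\end{thm}

\begin{proof}
Write $k=k_\Omega$, $\gamma=\gamma_\Omega$, and $\omega=R\Omega$. Replace $\tilde b_\Omega$ by $\beta=R\tilde b_\Omega$, which changes neither norms nor volumes. Since $R\sigma=\phi(\tilde R)$ and $\dot{\hat R}=\hat R\sk{\Omega+\tilde b_\Omega+k\sigma}$,
\begin{equation}\label{eq:err}
\dot{\tilde R}=-\sk{k\phi+\beta}\tilde R,\qquad \dot\beta=\gamma\phi+\omega\times\beta .
\end{equation}

\emph{Step 1: Energy.} By \eqref{eq:der}, the function $L=U(\tilde R)+\|\beta\|^2/(2\gamma)$ and the vector $\phi$ satisfy
\[
\dot L=-k\|\phi\|^2,\qquad \dot\phi=-H(k\phi+\beta).
\]
The sublevel sets of $L$ are compact and forward invariant. Hence solutions exist for all $t\ge0$ and are Lipschitz in $t$, and so are $\dot L$ and $\dot\phi$. Barbalat's lemma, applied to $L$ and then to $\phi$, gives
\begin{equation}\label{eq:lim}
\phi\to0,\qquad H\beta\to0 .
\end{equation}

\emph{Step 2: Volume.} By \eqref{eq:liouville} and \eqref{eq:der}, the solution map $\Phi_t$ of \eqref{eq:err} has Jacobian $J_t=\exp(-k\int_0^t\Tr H\,ds)$. For each sublevel set $K$ of $L$,
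\[
\int_KJ_t=\operatorname{vol}\Phi_t(K)\le\operatorname{vol}K .
\]
By Fatou's lemma, $J_t\to\infty$ only on a null set. Almost every solution therefore has $\limsup_{t\to\infty}\Tr H\ge0$, and so $\tilde R(t)$ has a limit point $E_*$ in the compact set
\[
\mathcal Z=\{E\in\SO:\phi(E)=0,\ \Tr H(E)\ge0\}.
\]
By Lemma \ref{lem}(b), the derivative $H$ of $\phi$ is invertible on $\mathcal Z$. Thus the points of $\mathcal Z$ are isolated zeros of $\phi$, and $\mathcal Z$ is finite. The limit points of $\tilde R(t)$ form a connected set of zeros of $\phi$, so $\tilde R\to E_*$. Then \eqref{eq:lim} gives $\beta\to0$.

\emph{Step 3: One local inequality.} Fix $E_*\in\mathcal Z$ and put $H_*=H(E_*)$. In the coordinates $x=(\theta,\beta)$, where $\tilde R=\exp(\sk{\theta})E_*$, system \eqref{eq:err} reads
\[
\dot x=G(t)x+f(x),\qquad
G=\begin{bmatrix}-kH_*&-\Id\\ \gamma H_*&\sk{\omega}\end{bmatrix}.
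\]
The remainder $f$ is smooth, with $f(0)=0$ and $Df(0)=0$. It does not depend on $t$, since the only time-varying term of \eqref{eq:err} is linear in $\beta$. For $\varepsilon>0$ let
\[
Q=\begin{bmatrix}H_*&\varepsilon\Id\\ \varepsilon\Id&\gamma^{-1}\Id\end{bmatrix}.
\]
Multiplying out,
\begin{align*}
x^\top QGx={}&-k\|H_*\theta\|^2-\varepsilon\|\beta\|^2\\
&+\varepsilon\,\theta^\top\big(\gamma H_*\theta+(\sk{\omega}-kH_*)\beta\big).
\end{align*}
As $\omega$ is bounded, the last term is at most $\varepsilon(c\|\theta\|^2+\frac12\|\beta\|^2)$, with $c$ independent of $t$ and $\varepsilon$. As $H_*$ is invertible, it follows that $x^\top QGx\le-\frac\varepsilon2\|x\|^2$ for all small $\varepsilon$. Fix such an $\varepsilon$. If $E_*=\Id$, take it small enough that $Q>0$, as Lemma \ref{lem}(a) allows. Choose a closed ball $\mathcal B$ about $0$, inside the chart, on which $\|Q\,Df\|\le\varepsilon/4$. By the mean value inequality, the difference $z$ of any two solutions in $\mathcal B$ satisfies
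\begin{equation}\label{eq:key}
\frac{d}{dt}\,z^\top Qz\le-\frac\varepsilon2\|z\|^2 .
\end{equation}

Suppose $E_*\ne\Id$. For $n\in\mathbb N$, let $S_n$ be the Borel set of states at time $n$ whose solutions remain in $\mathcal B$ and tend to $0$. For two such solutions $z^\top Qz$ decreases to $0$, so $z(n)^\top Qz(n)\ge0$. On the other hand, with $u$ from Lemma \ref{lem}(a), this form is negative on every nonzero multiple of $(u,0)$. Hence each line parallel to $(u,0)$ meets $S_n$ at most once, and $S_n$ is null by Fubini's theorem. The initial states attracted to $(E_*,0)$ lie in $\bigcup_n\Phi_n^{-1}(S_n)$, which is null as well.

Suppose $E_*=\Id$, and take one of the two solutions to be $0$. Then \eqref{eq:key} shows that a small open ellipsoid $\mathcal E=\{x^\top Qx<\delta\}\subset\mathcal B$ is forward invariant, and that $x^\top Qx$ decays in it at the exponential rate $\varepsilon/(2\|Q\|)$ or faster, from any starting time.

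\emph{Step 4: The full error.} The open sets $\Phi_n^{-1}(\mathcal E)$ increase with $n$. By Steps 2 and 3, their union $\mathcal D$ has null complement. Any compact subset of $\mathcal D$ lies in a single $\Phi_n^{-1}(\mathcal E)$. Up to constant factors, $e_R^2$ equals $L$ everywhere and equals $x^\top Qx$ on $\mathcal E$. Using $\dot L\le0$ until time $n$ and Step 3 afterwards gives
\begin{equation}\label{eq:att}
e_R(t)\le C_1\exp(-\lambda t)\,e_R(0),
\end{equation}
with $\lambda>0$ independent of $n$. Finally, $\xi=(\tilde P,\tilde V)$ obeys
\[
\dot\xi=F\xi+\begin{bmatrix}0\\(\tilde R-\Id)\hat Ra\end{bmatrix},\qquad
F=\begin{bmatrix}-k_v\Id&\Id\\-k_a\Id&0\end{bmatrix}.
\]
The eigenvalues of $F$ are the roots of $s^2+k_vs+k_a$, which have negative real parts. After decreasing $\lambda$, one has $\|\exp(Ft)\|\le C_2\exp(-2\lambda t)$. Variation of constants and \eqref{eq:att} yield
\[
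\|\xi(t)\|\le C_2\Big(\|\xi(0)\|+\frac{C_1\sup\|a\|}{\lambda}\,e_R(0)\Big)\exp(-\lambda t),
\]
which proves \eqref{eq:main}. For solutions starting in $\mathcal E$, none of these constants depends on the starting time.
\end{proof}

\subsection{Large Attitude Gain}

The proof in \cite{source} selects $k_\Omega$ after the initial error is given. That version of the result also follows: \emph{every} initial error with $\Tr\tilde R(0)\ne-1$ belongs to $\mathcal D$ once $k_\Omega$ is large enough.

Indeed, let $\vartheta$ and $u$ be the angle and axis of $\tilde R$, and fix $\vartheta_0\in(\vartheta(0),\pi)$. For $0<\vartheta<\pi$, differentiating $\Tr\tilde R=1+2\cos\vartheta$ and using \eqref{eq:axis} gives
\[
\dot\vartheta=-u^\top(k\phi+\beta)\le-kc_u\sin\vartheta+\sqrt{2\gamma L(0)} .
\]
If $k\sin\vartheta_0\min_{\|u\|=1}c_u>\sqrt{2\gamma L(0)}$, the angle never reaches $\vartheta_0$. The only zero of $\phi$ with angle at most $\vartheta_0$ is $\Id$, so \eqref{eq:lim} gives $(\tilde R,\beta)\to(\Id,0)$.

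\section{Worked Examples}\label{sec:ex}

These examples are not needed for the proof. They show the roles of Steps 2 and 3 and of the bound on $\Omega$. Take $s_i=1$ and the reference directions of \cite{source}. Then $M$ has eigenvalues $1$ and $1\pm|r_1^\top r_2|$. The half-turn about an eigenvector with eigenvalue $m$ is a zero of $\phi$, at which $\Tr H=2m-3$.

\paragraph*{Inclined magnetic field} For the field $[-1.7,0,1.2]^\top$ used in \cite{source}, $|r_1^\top r_2|\approx0.577$. The three half-turns have $\Tr H\approx0.15$, $-1$, and $-2.15$. Step 2 discards the last two. The flow contracts volume at the first, which is discarded by Step 3.

\paragraph*{Horizontal magnetic field} Here $M=\Id$, and every half-turn is a zero of $\phi$. Let $\Omega=0$, let $\beta\ne0$ be constant, and let $E_0$ be a half-turn about an axis perpendicular to $\beta$. The rotation $\tilde R(t)=\exp(-t\sk{\beta})E_0$ sends $\beta$ to $-\beta$, so it is always a half-turn, and $(\tilde R,\beta)$ solves \eqref{eq:err}. Thus $\phi\to0$ alone does not force the bias error to vanish. Step 2 discards all such solutions, since $\Tr H=-1$ along them.

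\paragraph*{Unbounded angular velocity} Let $R(t)$ be the rotation about $\mathbf e_3$ through the angle $\nu\exp(t)$. One has $\tilde b_\Omega(t)-\tilde b_\Omega(0)=\gamma\int_0^tR^\top\phi\,ds$. On a sublevel set of $L$, both $\phi$ and $\dot\phi$ are bounded independently of $\nu$. Integration by parts shows that the first two components of the integral are $O(1/\nu)$, uniformly in $t$. For large $\nu$, the bias error therefore fails to tend to zero on an open set of initial conditions, so the bound on $\Omega$ cannot be dropped.

\section{Conclusion}\label{sec:con}

Under constant gyro bias, otherwise exact measurements, independent reference directions, and bounded inputs, the observer of \cite{source} has been shown to converge exponentially from almost every initial condition for all positive gains. Energy and volume bring almost every solution to a nondegenerate equilibrium. The single inequality \eqref{eq:key} rules out the wrong equilibria up to a null set and gives the rate at the right one. Position and velocity then follow from a stable linear equation.

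\end{document}
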